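# What a Homography Can See: Consistent Rigid Motion Segmentation from Virtual Planes

Claude

*Autonomous unpublished manuscript*

## Abstract

A homography is the wrong model for a three-dimensional object under perspective, which is why fusion-based motion segmentation pairs it with the fundamental matrix. We prove that homographies alone suffice for broad classes of scenes, in the limit of small noise, many trajectories and many hypotheses. Let the affinity of two trajectories be the probability that both are $\varepsilon$-inliers of the homographies through four random trajectories, with nearly collinear samples rejected at a sufficiently small tolerance. For almost every pair on one rigid object made of smooth patches or solid parts, however dispersed, the affinity is at least of order $\varepsilon^3$. For almost every pair on different objects it is at most $\varepsilon^{4-o(1)}$, for arbitrary depth maps and almost every choice of Euclidean motions. For solid objects with nonzero baselines, a gap persists for all projectively distinct motions, including motions that share every fundamental matrix. In both settings, thresholding recovers the number of motions and all but an arbitrarily small fraction of the labels. The rank-based affinity used in practice keeps the gap on curved objects, but loses the links between planar facets.

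## Introduction

Motion segmentation asks for the partition of tracked points into rigidly moving objects. Many successful methods build an affinity matrix from a geometric model and then look for its block-diagonal structure. Their success depends on whether that structure is present in the first place.

Earlier work follows three lines. **(a)** Subspace methods have block-diagonality guarantees, but their multi-frame formulation assumes affine cameras (Elhamifar and Vidal 2013; Lu et al. 2019). **(b)** Algebraic methods treat perspective exactly, using multibody fundamental matrices or trifocal tensors on nondegenerate scenes (Vidal et al. 2006; Vidal and Hartley 2008). **(c)** Preference methods fit models to random minimal samples and link points that prefer the same hypotheses (Toldo and Fusiello 2008; Chin, Wang, and Suter 2009; Lai et al. 2017). Existing theory for related higher-order affinities assumes that the model describes each cluster exactly (Chen and Lerman 2009) or approximates it in shrinking neighborhoods (Arias-Castro, Chen, and Lerman 2011).

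Within the third line, Xu, Cheong, and Li (2018) and Jiang et al. (2021) fuse the affinities of several models. A main motivation is that homographies link different planes of one object only weakly, and so appear unable to group a dispersed object. Yet homographies do remarkably well in experiments, and Xu, Cheong, and Li (2021) ask why this happens under strong perspective. They suggest an explanation: hypotheses cut the scene along *virtual planes*, which connect points on different physical surfaces. That idea is theirs, and it is our starting point.

The idea does not by itself imply a correct segmentation. Four random points of a curved object are almost never coplanar. Moreover, a general homography agrees with any rigid motion along a twisted cubic, so accidental links between objects also occur. True and false links are both rare, and one has to determine which is rarer. To our knowledge, this has not been done.

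We make three contributions.

- We prove an exponent gap for the homography affinity: order at least $\varepsilon^3$ within a piecewise smooth object, against at most $\varepsilon^{4-o(1)}$ between objects for almost every motion. This gives a consistent segmentation algorithm that uses one model and is not told the number of motions.
- For solid objects with nonzero baselines, we remove the genericity assumption. Homographies then separate all projectively distinct motions, including some that fundamental matrices cannot separate.
- We analyze the ordered residual kernel. It inherits the gap on curved objects. Its failure across planar facets comes from ranking the residuals, and disappears when a common threshold is used.

## Methodology

We describe the scene and the affinities, and then the segmentation procedure.

### Scene Model

There are $F\ge2$ frames. Write $\bar x=(x,1)$ for $x\in\mathbb R^2$, and $\pi(X)=(X_1/X_3,X_2/X_3)$. We use normalized image coordinates. Fixed unknown intrinsics change only the constants below.

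Object $a\in\{1,\dots,k\}$ is a nonzero measure $\mu_a$ with compact support in front of the first camera. We assume that its first image has a bounded density. Its depths are arbitrary. In frame $f\ge2$ it has moved by $g_a^fX=R_a^fX+t_a^f$, with $R_a^f\in SO(3)$, and its support is still in front of the camera. A point $X$ gives the trajectory

$$p=(x,y^2,\dots,y^F),\qquad x=\pi(X),\quad y^f=\pi(g_a^fX).$$

A *facet* is a plane of positive $\mu_a$-mass. We assume that no facet contains a camera center. There are at most countably many facets, so this holds for almost every motion.

Outliers, if present, have a bounded, compactly supported density on $\mathbb R^{2F}$. Objects and outliers together have mass one, and trajectories are drawn independently from this mixture. A pair of trajectories is *internal* if both come from one object, and *external* otherwise.

**Definition 1 (Object types).** An object is

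- *regular* if $\mu_a$ is a finite sum of pieces, each with a positive continuous density on an open subset of $\mathbb R^3$ or on an open $C^1$ surface patch;
- *solid* if $\mu_a$ has a bounded density in $\mathbb R^3$;
- *curved* if every slab of width $s$ has mass at most $s^{1-o(1)}$, uniformly as $s\to0$.

The pieces of a regular object need not touch. Solids are curved, and so are bounded densities on compact smooth surfaces of nonvanishing Gaussian curvature.

### Affinity Construction from Homographies

A sample $S$ consists of four random trajectories. It is *accepted* if, in every frame, its four triangles have area at least $\gamma$. It then determines homographies $H_S^f$ from frame 1 to frame $f$, which we scale to unit norm. The residual of $p$ is

$$r(p,S)=\max_{f\ge2}\,|H_S^f\bar x\times\bar y^f|,$$

with $r=\infty$ for rejected samples. Accepted homographies lie in a compact set of invertible matrices. Transfer and Sampson errors are therefore comparable to $r$ when small, and could be used instead.

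We call $p$ an *inlier* if $r(p,S)\le\varepsilon$, and define

$$A_\varepsilon(p,q)=\Pr_S[r(p,S)\le\varepsilon,\ r(q,S)\le\varepsilon],\qquad B_\varepsilon(p)=A_\varepsilon(p,p).\tag{1}$$

The ordered residual kernel (ORK), in the form used by Xu, Cheong, and Li (2021), lets each trajectory keep its best fraction $\tau$ of the hypotheses. Its population version is

$$K_\tau(p,q)=\Pr_S[r(p,S)\le\varepsilon_p,\ r(q,S)\le\varepsilon_q],\qquad \varepsilon_p=\min\{\varepsilon:B_\varepsilon(p)\ge\tau\}.\tag{2}$$

For $F=2$ these are the usual constructions. For $F>2$ we keep the same sample in all frames and require agreement in all of them, instead of summing over frame pairs.

### Clustering

Throughout, $L=\log(1/\varepsilon)$. The distance between two binary rows is the fraction of entries in which they differ.

**Algorithm 1: Homography-only motion segmentation**

**Input:** $N$ trajectories and parameters $M,\gamma,\varepsilon,\eta$.

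1. Draw $M$ independent samples, each of four distinct input trajectories.
2. Let $\hat A_{ij}$ be the fraction of samples for which $i$ and $j$ are both inliers.
3. Form the mask $Z_{ij}=\mathbf 1[\hat A_{ij}\ge\varepsilon^3/L]$.
4. Keep row $i$ if it has more than $3\eta N$ ones and at least $2\eta N$ rows lie within distance $2\eta$ of it.
5. Link kept rows at distance at most $6\eta$.

**Output:** The connected components, with all other trajectories labeled as outliers.

## Consistency Analysis

Theorems 1–4 concern noise-free trajectories. Their constants, and the meaning of "sufficiently small", may depend on the scene and the pair. We first show that virtual planes connect all parts of an object.

**Theorem 1 (Cohesion).** *For almost every pair $p,q$ on a regular object and all sufficiently small $\gamma$,*

$$\liminf_{\varepsilon\to0}\varepsilon^{-3}A_\varepsilon(p,q)>0,\qquad \liminf_{\varepsilon\to0}\varepsilon^{-2}B_\varepsilon(p)>0 .$$

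False links are of smaller order, whatever the shapes of the objects.

**Theorem 2 (Separation for arbitrary shapes).** *Fix the objects and the outlier distribution. For almost every choice of Euclidean motions, almost every external pair and every $\gamma>0$,*

$$A_\varepsilon(p,q)\le\varepsilon^{4-o(1)}.$$

*For $F=2$, the exponent 4 cannot be improved in general.*

Pure translations and ground-plane motions form null sets, so they need a separate result. Put $P_a^1=[I\,|\,0]$ and $P_a^f=[R_a^f\,|\,t_a^f]$. Two objects are *equivalent* if $P_b^f\propto P_a^fT$ for all $f$ and one invertible $4\times4$ matrix $T$. Equivalent objects have a common projective reconstruction, so projective rigidity cannot distinguish them.

**Theorem 3 (Separation for arbitrary motions).** *Suppose that the objects are solid and pairwise inequivalent, and that $t_a^f\ne0$ for all $a$ and $f\ge2$. Then, for every $\gamma>0$ and almost every external pair,*

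$$A_\varepsilon(p,q)\le\varepsilon^{16/5-o(1)}.$$

*Almost every internal pair satisfies $A_\varepsilon(p,q)\le\varepsilon^{3-o(1)}$, so the exponent 3 in Theorem 1 is exact here.*

Consider, for example, solid objects moving along a straight road: $R_a^f=I$ and $t_a^f=\lambda_a^fe$, with $F\ge3$ and all $\lambda_a^f\neq0$. In every pair of frames, all objects satisfy the same epipolar constraint $[e]_\times$. Without outliers, every nondegenerate fundamental-matrix hypothesis therefore fits every point. Theorem 3 still separates the objects, provided that the sequences $(\lambda_a^f)_f$ are pairwise nonproportional. It is known that three-view constraints resolve this degeneracy (Yuan et al. 2007). Here it is resolved by counting inliers of four-point hypotheses.

We refer to **setting (A)** when the motions lie outside a suitable null set depending on the scene, and to **setting (B)** when the assumptions of Theorem 3 hold. Put $\alpha=4$ in (A) and $\alpha=16/5$ in (B).

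**Theorem 4 (Effect of ranking).**

*(1) Let the objects be regular and curved, in setting (A) or (B). For almost every pair of object points and all sufficiently small $\gamma$, as $\tau\to0$,*

$$K_\tau\ge\tau^{3/2+o(1)}\ \text{ for internal pairs},\qquad K_\tau\le\tau^{\alpha/2-o(1)}\ \text{ for external pairs}.$$

*(2) For almost every pair on two different facets of an object with $t_a^2\ne0$, and all sufficiently small $\gamma$, we have $K_\tau=0$ once $\tau$ is small enough.*

Part (2) exhibits the defect that motivates Jiang et al. (2021). A point on a facet fills its list with hypotheses of that facet and discards the virtual planes. By Theorem 1, a common threshold retains them.

**Theorem 5 (Consistency of Algorithm 1).** *Let the objects be regular, in setting (A) or (B). Fix $0<\eta<\min_a\mu_a(\mathbb R^3)/20$ and then a sufficiently small $\gamma$. Allow every image coordinate to be perturbed arbitrarily by at most $\sigma$. If*

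$$\varepsilon\to0,\qquad \sigma/\varepsilon\to0,\qquad \min(N,M)\,\varepsilon^3/L\to\infty,$$

*then, with probability tending to one, Algorithm 1 returns exactly $k$ clusters and mislabels at most $\eta N$ trajectories.*

All proofs are in the supplementary material below.

## Conclusion

In the settings above, random homographies reveal rigid motion even when no homography describes it, because virtual planes create links at a higher order than accidental agreement does. The results are asymptotic and need many hypotheses, so they do not rule out a benefit from fusion at a fixed budget. We do not claim that the exponent $16/5$ is optimal. Separation of thin surfaces under nongeneric motions remains open.

## Supplementary Material

### Conventions

The symbols $\lesssim$ and $\asymp$ hide constants that depend on the scene and on $\gamma$, but not on $\varepsilon$. With inverse depth $\rho=1/X_3$,

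$$\bar y^f\ \propto\ R^f\bar x+\rho\,t^f,\tag{3}$$

with a factor $\asymp1$. The plane $\rho=n\cdot\bar x$ induces the homography $R^f+t^fn^\top$ (Hartley and Zisserman 2003).

Let $\mathcal H$ be a compact neighborhood of the accepted homographies among invertible unit-norm matrices, with surface measure $dH$. Say that $H$ *fits* $(x,y)$ if $|H\bar x\times\bar y|\le C_0\varepsilon$. Given $H\in\mathcal H$ and $x$, this confines $y$ to a disc of radius $O(\varepsilon)$.

We call $p$ and $q$ the *queries*. For large $C_0$, every $H$ within $\varepsilon$ of $H_S^2$ fits the sample and all its inliers in frames 1 and 2. Hence

$$\mathbf 1[\text{the queries are inliers}]\lesssim\varepsilon^{-8}\int_{\mathcal H}\mathbf 1[H\text{ fits the sample and the queries}]\,dH.\tag{4}$$

We also use an *averaging principle*. If $\phi_\varepsilon\ge0$ is nondecreasing in $\varepsilon$ and $\int\phi_\varepsilon\le\varepsilon^{\beta-o(1)}$, then $\phi_\varepsilon\le\varepsilon^{\beta-o(1)}$ almost everywhere. This follows from Markov's inequality and Borel–Cantelli along $\varepsilon=2^{-j}$. By monotonicity in $\gamma$, countably many values of $\gamma$ suffice.

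### Proof of Theorem 1

Let $X,X'$ be the scene points, drawn from pieces $\Sigma,\Sigma'$. Lines have zero mass, so we may assume that the line $XX'$ misses all camera centers.

Suppose that a facet contains both points. For small $\gamma$, a sample lies in that facet and is accepted with positive probability. Both residuals then vanish, and we are done.

Otherwise, if $\Sigma$ is a surface, we may assume that $X'$ is outside its tangent plane at $X$. Indeed, by Fubini's theorem, $X'$ almost never lies in that plane unless the plane is a facet.

Choose a plane $\Pi$ through $X,X'$ that misses the camera centers and is tangent to neither piece at these points. It meets $\Sigma$ and $\Sigma'$ transversally in sets containing arcs through $X$ and $X'$. The first arc can be taken not to lie in the line $XX'$.

The two arcs are therefore not contained in a line together with one point. Any planar set with this property contains four points with no three collinear. To see this, take a triangle in the set. Either some point is off its three side lines, or two side lines carry additional points. In the latter case, take these two points and the two vertices not shared by those sides.

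Take small neighborhoods $U_1,\dots,U_4$ of four such points. For small $\gamma$, every sample in $U_1\times\dots\times U_4$ is accepted. By transversality,

$$\mu_a\{Y\in U_i:\operatorname{dist}(Y,\Pi')\le s\}\gtrsim s$$

for all small $s$ and all planes $\Pi'$ near $\Pi$.

Set $s=c\varepsilon$ with $c$ small. With probability $\gtrsim\varepsilon^4$, the sample lies in these four slabs. Interpolation is Lipschitz on accepted samples, so its homographies are then within $O(s)$ of those induced by $\Pi'$. Every object point on $\Pi'$ is thus an inlier.

For small $c$, planes that are $\varepsilon$-separated give disjoint events. Near $\Pi$ there are $\gtrsim\varepsilon^{-1}$ such planes through $X$ and $X'$, and $\gtrsim\varepsilon^{-2}$ through $X$. Summing proves both bounds. ∎

### Proof of Theorem 2

Dropping frames only increases the affinity, so take $F=2$. Restrict each motion to a compact set of admissible motions, with Haar measure. Countably many such choices cover all motions.

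We first fix the scene points and integrate over the motions. Group the points into *classes* by object. Each outlier is its own class. We dominate its law by a multiple of Lebesgue measure on a box and treat its second image as its motion.

Let $x_1,\dots,x_4$ be the first images of the sample, with all triangle areas at least $\gamma$. Let $\ell_{ij}(x)$ be the distance from $x$ to the line $x_ix_j$, and put

$$W(x)=\sum_{i,j,m\ \text{distinct}}\frac1{\ell_{ij}(x)\,\ell_{im}(x)}.$$

We discard queries with some $\ell_{ij}<\varepsilon^4$, at a cost of $O(\varepsilon^4)$ in probability. Two sample lines through $x_i$ meet at an angle $\gtrsim1$. Hence, over the remaining region,

$$\int W(x)\,dx\lesssim L^2.\tag{5}$$

For a class $G$ with at most one query, let $W_G=W(x)$ if it has a query at $x$, and $W_G=1$ otherwise. Let $m_G(H)$ be the measure of the motions for which $H$ fits all of $G$.

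**Lemma 1.**

*(a) If $|G|\le4$, the $H\in\mathcal H$ that fit $G$ with prescribed second images have measure $\lesssim\varepsilon^{2|G|}W_G$. In particular, $\int m_G\,dH\lesssim\varepsilon^{2|G|}W_G$.*

*(b) If $|G|\le2$, then $\sup_H m_G\lesssim\varepsilon^{2|G|}W_G$.*

*(c) If $G$ consists of a query and two sample points, then $\int m_G^2\,dH\lesssim\varepsilon^{12}W_G^2L$.*

*Proof.* (a) First consider three sample points and one further point $x$. Write $\bar x=\sum_{i\le3}c_i\bar x_i$. Up to constants, the $|c_i|$ are the distances from $x$ to the opposite sides. Since $\sum c_i=1$, we may assume $|c_3|\ge1/3$.

If $H_0$ and $H$ both fit, then $V=H_0^{-1}H$ moves each of the four points by $O(\varepsilon)$. In the basis $\bar x_1,\bar x_2,\bar x_3$, its six off-diagonal entries are $O(\varepsilon)$, and

$$c_i(V_{ii}-V_{33})=O(\varepsilon),\qquad i=1,2.$$

These eight constraints define a set of measure $\lesssim\varepsilon^8/|c_1c_2|\lesssim\varepsilon^8W_G$. For smaller classes, add sample points and cover the possible images of each added point by $O(\varepsilon^{-2})$ projective discs.

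(b) A single second image has bounded density, which settles $|G|=1$.

Now take two points $X,X'$ at distance $d$. Since $\pi$ is Lipschitz and $|x-x_i|\ge\ell_{ij}(x)$, we have $d^{-2}\lesssim W_G$. If $d=O(\varepsilon)$, the one-point bound suffices, so assume $d/\varepsilon$ is large.

Under Haar measure, $gX=z\bar y$ is Lebesgue distributed, and $U=gX'-gX$ is independent and uniform on the sphere of radius $d$. The first point confines $y$ to area $O(\varepsilon^2)$. The second requires $z\bar y+U$ to be within $O(\varepsilon)$ of a fixed line through the origin.

Project orthogonally along that line, and let $b$ be the projection of $\bar y$. The projection of $U$ has density

$$\kappa(v)=\frac{\mathbf 1[|v|<d]}{2\pi d\sqrt{d^2-|v|^2}},$$

and must lie within $O(\varepsilon)$ of $-zb$. If $|zb|\le d/4$ throughout the bounded range of $z$, then $\kappa\lesssim d^{-2}$ there. Otherwise $|b|\gtrsim d$. The integral of $\kappa$ along any line is at most $1/(2d)$, so $\int\kappa(v-zb)\,dz\lesssim d^{-2}$ for every $v$. In both cases $m_G\lesssim\varepsilon^4/d^2$.

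(c) Let $X_0$ be the query and $X_1,X_2$ the sample points. Their triangle has sides $d_{ij}$, area $\Delta$ and circumradius $r_c$. Put $\Lambda=\Delta\,d_{01}d_{02}d_{12}$.

We have $\Delta\gtrsim|\det(X_0,X_1,X_2)|\asymp\ell_{12}(x)$. Also $d_{12}\gtrsim1$, so we may assume $d_{02}\gtrsim1$. Since $d_{01}\gtrsim\ell_{13}(x)$, it follows that $\Lambda\gtrsim1/W_G$.

Write $gX_i=z_i\bar y_i$. Let $\Phi(g)=(y_0,y_1,y_2)$, and let $J$ be its Jacobian. Polar coordinates for two edge vectors show that Lebesgue measure on triples in $\mathbb R^3$ is a constant multiple of $dg\prod d(d_{ij}^2)$. It also equals $\prod z_i^2\,dz_i\,dy_i$. Therefore

$$|J|\asymp\left|\det\frac{\partial(d_{ij}^2)}{\partial(z_0,z_1,z_2)}\right|\asymp|P(C)|,$$

where $C=-R^\top t$ is the second camera center and

$$P(C)=a_{01}a_{12}a_{20}+a_{10}a_{21}a_{02},\qquad a_{ij}=(X_i-X_j)\cdot(X_i-C).$$

The polynomial $P$ depends only on the projection $C'$ of $C$ onto the plane of the triangle, and its cubic terms cancel. It vanishes at the three vertices and at their antipodes on the circumcircle. At the circumcenter $O$ it equals $(d_{01}d_{02}d_{12})^2/4=4\Delta^2r_c^2$. Hence

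$$P(C)=4\Delta^2\big(r_c^2-|C'-O|^2\big),$$

with right triangles covered by continuity. Its zero set is the classical danger cylinder (Haralick et al. 1994). Since $4\Delta^2r_c=\Lambda$, the motions with $|J|\le s$ have measure $\lesssim s/\Lambda$.

The depths solve three quadratic equations, so every value of $\Phi$ has at most eight regular preimages. By the area formula, the motions with $|J|\ge s/2$ that map into a given $O(\varepsilon)$-ball have measure $\lesssim\varepsilon^6/s$.

Now consider pairs $(g,g')$ with $|\Phi(g)-\Phi(g')|\lesssim\varepsilon$ and, by symmetry, $|J(g)|\le|J(g')|$. Each dyadic range $s/2<|J(g')|\le s$ contributes

$$\lesssim(s/\Lambda)(\varepsilon^6/s)=\varepsilon^6/\Lambda.$$

The range $|J(g')|\le\varepsilon^6$ also contributes $\lesssim\varepsilon^6/\Lambda$. These pairs thus have total measure $\lesssim\varepsilon^6W_GL$. Only such pairs can be fitted by a common $H$, and by (a) the fitting $H$ have measure $\lesssim\varepsilon^6W_G$. ∎

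It remains to treat a query whose object supplies the whole sample. The next lemma is a quantitative form of the twisted-cubic condition (Buchanan 1988).

Let $\rho=n\cdot\bar x$ be the plane through $X_1,X_2,X_3$. Let $\theta$ and $\delta$ be the values of $\rho-n\cdot\bar x$ at $X_4$ and at the query $X_0$, respectively. Write $E=[t]_\times R$.

**Lemma 2.** *The motions for which the query is an inlier have measure $\lesssim\varepsilon^2/Q$, where $Q$ depends only on the five scene points and satisfies:*

*(a) $Q\gtrsim\theta^2/W(x)$.*

*(b) For some ordering $(i,j,m,l)$ of the sample, $Q\gtrsim|x-x_i|^2h_mh_l$, where $h_m,h_l$ are the distances of $X_m,X_l$ from the plane $X_0X_iX_j$.*

*Moreover, every inlier $(x',y')$ of this sample satisfies $|\bar y'^\top E\bar x'|\lesssim|\theta|+\varepsilon$.*

*Proof.* Put $H_0=R+tn^\top$. Acceptance gives $|\det H_0|\asymp1$. Let $e=H_0^{-1}t$. Use a basis of multiples of $\bar x_1,\bar x_2,\bar x_3$ in which $\bar x_4=(1,1,1)$, and write $\bar x=c=(c_1,c_2,c_3)$. By (3),

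$$H_S\propto H_0\operatorname{diag}(u_1,u_2,u_3),\qquad u_i=1+\theta e_i.$$

Acceptance also gives $|u_i|\asymp1$. The last assertion follows, because $(H_0\bar x')^\top E\bar x'=0$ for all $x'$.

For the query, $H_0^{-1}\bar y\propto c+\delta e$. Put $\beta_i=\delta-\theta c_i$ and $\xi_i=e_i/u_i$. Then

$$(c_i+\delta e_i)/u_i=c_i+\beta_i\xi_i.$$

If the query is an inlier, the vector $(\beta_i\xi_i)_{i\le3}$ is thus within $O(\varepsilon)$ of the line $\mathbb Rc$.

For fixed $R$, the maps $t\mapsto e\mapsto\xi$ are injective, with Jacobians $\asymp(\det H_0)^{-4}$ and $\prod u_i^{-2}$. Both are $\asymp1$, and $\xi$ is bounded. The linear map sending $\xi$ to the projection of $(\beta_i\xi_i)$ onto $c^\perp$ has $2\times2$ minors $\pm c_i\beta_j\beta_m/|c|$. The measure in question is therefore

$$\lesssim\varepsilon^2\Big/\max_{\{i,j,m\}=\{1,2,3\}}|c_i\beta_j\beta_m|.$$

Set $c_4=0$ and $\beta_4=\delta$. Since $c_i\beta_j-c_j\beta_i=\delta(c_i-c_j)$, this maximum is comparable to

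$$Q=\max_{\{i,j,m,l\}=\{1,2,3,4\}}|c_i-c_j|\,|\beta_m\beta_l|.$$

The factors have a geometric meaning. The affine function $c_i-c_j$ vanishes at $x_m$ and $x_l$, and $|c_i-c_j|\asymp\ell_{ml}(x)$. The number $\beta_m$ is the inverse-depth offset of $X_0$ from the plane of the three sample points other than $X_m$. So $|\beta_m|$ is comparable to the volume of their tetrahedron with $X_0$.

For (a), relabel so that $|\beta_1|\le\dots\le|\beta_4|$. From $\beta_i-\beta_j=\theta(c_j-c_i)$ we get $|\beta_4|\gtrsim|\theta|$ and $|\beta_3|\ge|\theta||c_1-c_3|/2$. Thus $Q\gtrsim\theta^2\ell_{34}\ell_{24}\ge\theta^2/W$.

For (b), we choose the ordering so that $\ell_{ml}\gtrsim1$ and $\ell_{ij}\gtrsim|x-x_i|$. If $x$ is near a sample point $x_i$, one of the three sample lines through $x_i$ works. Otherwise, $x$ cannot be very close to two sample lines that share a sample point. One of the three pairs of opposite lines is then far from $x$, and it works.

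The triangle $X_0X_iX_j$ has area $\gtrsim\ell_{ij}$. The volume interpretation now gives $Q\gtrsim\ell_{ml}\ell_{ij}^2h_mh_l$, which proves (b). ∎

We can now prove the theorem. Fix $\zeta>0$. Consider only external pairs in which each query satisfies $|\bar y^\top E_a\bar x|\ge\zeta$ whenever the other query belongs to object $a$. Almost every choice of motions and external pair has this property for some $\zeta$.

The queries lie in different classes, which leaves three cases for the six points.

- **The largest class has at most four points, and the others at most two.** Apply (4), with Lemma 1(a) for the largest class and Lemma 1(b) for the others. The motions that make both queries inliers have measure $\lesssim\varepsilon^4W(x_p)W(x_q)$.
- **There are two classes of three.** By (4), Cauchy–Schwarz and Lemma 1(c), the measure is $\lesssim\varepsilon^4W(x_p)W(x_q)L$.
- **There is a class of five, containing $p$, say.** By Lemma 2, for small $\varepsilon$ the query $q$ can be an inlier only if $|\theta|\gtrsim\zeta$. The class of five then contributes $\lesssim\varepsilon^2W(x_p)/\zeta^2$, and $q$ contributes a further factor $O(\varepsilon^2)$.

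Integrate over the scene points using (5). The integral of $A_\varepsilon$ over the motions and the retained pairs is $O_\zeta(\varepsilon^4L^5)$. The averaging principle, applied along a sequence $\zeta\to0$, proves the bound.

For sharpness, let the outlier density be bounded below near $p$, and let $p,q$ differ in both images. Choose a homography through $p,q$, and four points in general position on its graph near $p$. For small $\gamma$, outlier samples near these points give $H_S$ a density bounded below near that homography. Fitting $p,q$ imposes four linear conditions, so $A_\varepsilon\gtrsim\varepsilon^4$. ∎

### Proof of Theorem 3

Fix a solid object and a frame, with motion $(R,t)$. Let $m(H)$ be the mass of its points that $H$ fits, and put $\mathcal V=\{\lambda R+tv^\top:\lambda\in\mathbb R,\ v\in\mathbb R^3\}$.

**Lemma 3.** *For $H\in\mathcal H$ we have $m(H)\lesssim\varepsilon$. If $\operatorname{dist}(H,\mathcal V)\ge s\ge\varepsilon$, then $m(H)\lesssim\varepsilon\sqrt{\varepsilon/s}$. Finally, $\int m^5\,dH\lesssim\varepsilon^{10}L^9$.*

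*Proof.* Let $e=R^\top t/|t|$ and use spherical coordinates

$$\bar x/|\bar x|=e\cos\psi+u(\varphi)\sin\psi.$$

Define

$$b_1(\varphi)=(e\times u)\cdot R^\top He,\qquad b_2(\varphi)=(e\times u)\cdot R^\top Hu.$$

These are a linear and a quadratic form in $(\cos\varphi,\sin\varphi)$. The linear map $H\mapsto(b_1,b_2)$ has kernel $\mathcal V$, and hence is onto $\mathbb R^5$.

By (3), a fitted point satisfies $|b_1\cos\psi+b_2\sin\psi|\lesssim\varepsilon$. Given $x$, its inverse depth is confined to a set of length $\lesssim\varepsilon/\sin\psi$. The object measure is at most a constant times $\sin\psi\,d\psi\,d\varphi\,d\rho$. Thus

$$m(H)\lesssim\varepsilon^2I,\qquad I=\int_0^{2\pi}\frac{d\varphi}{\varepsilon+|b_1(\varphi)|+|b_2(\varphi)|}.$$

The first bound follows. If $\operatorname{dist}(H,\mathcal V)\ge s$, one of the two forms has coefficient norm $\gtrsim s$. The set where its absolute value is at most $h$ has length $\lesssim\sqrt{h/s}$. This gives $I\lesssim(\varepsilon s)^{-1/2}$ and the second bound.

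For the third, thicken $\mathcal H$ radially. It then suffices to integrate $I^5$ over a bounded set of coefficients. Expand $I^5$ as an integral over five angles, and put $s_{ij}=|\sin(\varphi_i-\varphi_j)|$. Tuples with some $s_{ij}<\varepsilon^5$ contribute $O(1)$.

For any other tuple, retain only $b_1$ at two angles and only $b_2$ at the remaining three. Using these five values as coordinates bounds the integral over the coefficients by

$$O\big(L^5/(s_{12}s_{34}s_{35}s_{45})\big).$$

The same holds for each of the ten ways to split the angles. The geometric mean of these bounds is $O(L^5)\prod_{i<j}s_{ij}^{-2/5}$. By the arithmetic–geometric mean inequality,

$$\prod_{i<j}s_{ij}^{-2/5}\le\frac15\sum_i\prod_{j\ne i}s_{ij}^{-1}.$$

Each term on the right has truncated integral $O(L^4)$. ∎

The outliers fitted by any $H$ have mass $O(\varepsilon^2)$. So (4) and Lemma 3 give

$$\mathbb E_q\,B_\varepsilon(q)\lesssim\varepsilon^2L^9.\tag{6}$$

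Every hypothesis has inlier mass $O(\varepsilon)$, so $\mathbb E A_\varepsilon\lesssim\varepsilon^3L^9$. The averaging principle gives the internal bound. For pairs containing an outlier, the same argument gives $\varepsilon^{4-o(1)}$.

Now let $p$ belong to $a$ and $q$ to $b\ne a$. Writing $q=(x,y^2,\dots,y^F)$, define

$$\omega_a(q)=\min_{\rho'\in\mathbb R}\max_f|\bar y^f\times(R_a^f\bar x+\rho't_a^f)|.$$

*Step 1: $\omega_a(q)>0$ for almost every $q$.* Suppose that it vanishes on a set of positive mass. Since $b$ is solid, the polynomial

$$(R_b^f\bar x+\rho t_b^f)\cdot(t_a^f\times R_a^f\bar x)$$

then vanishes identically for every $f$. Its $\rho$-coefficient gives $t_b^f\parallel t_a^f$. Its other term puts $R_b^f$ in the kernel $\mathcal V$ associated with $a$. Hence

$$P_b^f\propto[R_a^f+t_a^fn_f^\top\,|\,\kappa_ft_a^f],\qquad\kappa_f\ne0.$$

Away from the epipoles, $\omega_a(q)=0$ forces $n_f\cdot\bar x+\kappa_f\rho$ to be independent of $f$. This holds on a set of positive volume, so $(n_f,\kappa_f)$ is independent of $f$. The objects are then equivalent, a contradiction.

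*Step 2: if $q$ is an inlier of $S$ and $\omega_a(q)\ge\zeta$, the inliers of $S$ in object $a$ have mass $O_\zeta(\varepsilon^{6/5})$.* Put $s=\varepsilon^{3/5}$. If some $H_S^f$ is at distance at least $s$ from the corresponding space $\mathcal V$ of $a$, this follows from Lemma 3.

Otherwise, for every $f$,

$$H_S^f=\lambda_f(R_a^f+t_a^fn_f^\top)+O(s).$$

Here $|\lambda_f|\asymp1$ and $n_f$ is bounded, because $H_S^f$ is well conditioned. Since $q$ is an inlier,

$$\zeta\le\omega_a(q)\lesssim s+\max_f|n_f-n_2|.$$

For small $\varepsilon$, some $f$ therefore has $|n_f-n_2|\gtrsim\zeta$.

An inlier $(x,\rho)$ of object $a$ satisfies $|\rho-n_j\cdot\bar x|\lesssim s/\sin\psi_j$ for $j=2,f$, where $\psi_j$ is its angle from the corresponding epipole. So either $\min_j\sin\psi_j\le s^{1/3}$ or $|(n_f-n_2)\cdot\bar x|\lesssim s^{2/3}$. These conditions confine $x$ to a set $\Omega$ of area $O_\zeta(s^{2/3})$. As in Lemma 3, the inlier mass is

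$$\lesssim\int_\Omega\frac{\varepsilon\,dx}{\sin\psi_2}\lesssim\varepsilon|\Omega|^{1/2}=O_\zeta(\varepsilon^{6/5}).$$

Finally, by Step 2 and (6), the integral of $A_\varepsilon$ over pairs with $p$ in $a$ and $\omega_a(q)\ge\zeta$ is $O_\zeta(\varepsilon^{16/5}L^9)$. The averaging principle and Step 1 finish the proof. ∎

### Proof of Theorem 4

(1) We first show that $B_\varepsilon(p)\le\varepsilon^{2-o(1)}$ almost everywhere. In setting (B), this follows from (6).

In setting (A), group the query and the sample into classes. If there is more than one class, the largest has at most four points and the others at most two. Then (4), (5) and Lemma 1 give an averaged contribution $O(\varepsilon^2L^2)$.

If there is one class, Lemma 2(b) bounds the measure of the relevant motions by a constant times

$$\varepsilon^2\sum_{(i,j,m,l)}\frac1{|x-x_i|^2h_mh_l}.$$

Discard configurations in which one of these distances is below $\varepsilon^4$, at a cost of $O(\varepsilon^2)$. Given $X_0,X_i,X_j$, the points $X_m,X_l$ are independent. Since the object is curved, the truncated means of $1/h_m$ and $1/h_l$ are at most $\varepsilon^{-o(1)}$. The truncated mean of $|x-x_i|^{-2}$ is $O(L)$. The averaging principle now gives the claim.

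Together with Theorem 1, this yields $B_\varepsilon(p)=\varepsilon^{2+o(1)}$, and hence $\varepsilon_p=\tau^{1/2+o(1)}$. Apply Theorems 1–3 to

$$A_{\min(\varepsilon_p,\varepsilon_q)}(p,q)\le K_\tau(p,q)\le A_{\max(\varepsilon_p,\varepsilon_q)}(p,q).$$

(2) For small $\gamma$, samples within each facet give $B_0(p),B_0(q)>0$. For small $\tau$ we thus have $\varepsilon_p=\varepsilon_q=0$ and $K_\tau=A_0$.

Since $t_a^2\ne0$, the two facets induce different homographies. Any hypothesis differs from at least one of them, and agrees with that one only on a null set of image points. Fubini's theorem gives $A_0(p,q)=0$ almost everywhere. ∎

### Proof of Theorem 5

Noise changes the triangle areas and the residuals of accepted samples by $O(\sigma)$. The noisy empirical affinity therefore eventually lies between the noise-free ones with parameters $(2\gamma,\varepsilon/2)$ and $(\gamma/2,2\varepsilon)$.

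Fix either parameter pair, condition on trajectories $i\neq j$, and let $A$ be their population affinity. Let $U$ be the average of their joint inlier indicator over all four-subsets of the other trajectories. It has mean $A$ and variance at most $4A/(N-2)$, by the variance bound for U-statistics (Hoeffding 1948).

Given the data, $M\hat A_{ij}$ is binomial, with success probability within $8/N$ of $U$. With $n=\min(N,M)$, it follows that

$$\mathbb E|\hat A_{ij}-A|\lesssim1/n+\sqrt{A/n}.$$

Thus $Z_{ij}=0$ with probability tending to one for almost every external pair, by Theorem 2 or 3. Likewise, $Z_{ij}=1$ with probability tending to one for every internal pair that satisfies Theorem 1 with tolerance $2\gamma$.

Choose $\gamma$ so that the remaining internal pairs have mass below $\eta^2/2$. By dominated convergence and the law of large numbers, with probability tending to one $Z$ differs from the ideal mask in at most $\eta^2N^2$ entries. Hence all but $\eta N$ rows are within $\eta$ of their ideal rows. Call these rows *good*.

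The ideal rows are the $k$ object indicators and, for outliers, zero. With probability tending to one, their pairwise distances exceed $19\eta$. Step 4 then keeps every good object row and no good outlier row.

Every kept row has a good neighbor, so it is within $3\eta$ of an ideal row. That row is nonzero, because the kept row has more than $3\eta N$ ones. Two kept rows are consequently linked exactly when they are close to the same ideal row. There are thus $k$ components, and every good row is labeled correctly. ∎

## References

Arias-Castro, E.; Chen, G.; and Lerman, G. 2011. Spectral Clustering Based on Local Linear Approximations. *Electron. J. Stat.* 5.

Buchanan, T. 1988. The Twisted Cubic and Camera Calibration. *Comput. Vis. Graph. Image Process.* 42(1).

Chen, G.; and Lerman, G. 2009. Foundations of a Multi-way Spectral Clustering Framework for Hybrid Linear Modeling. *Found. Comput. Math.* 9(5).

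Chin, T.; Wang, H.; and Suter, D. 2009. The Ordered Residual Kernel for Robust Motion Subspace Clustering. In *NeurIPS*.

Elhamifar, E.; and Vidal, R. 2013. Sparse Subspace Clustering: Algorithm, Theory, and Applications. *IEEE TPAMI* 35(11).

Haralick, R. M.; Lee, C.; Ottenberg, K.; and Nölle, M. 1994. Review and Analysis of Solutions of the Three Point Perspective Pose Estimation Problem. *IJCV* 13(3).

Hartley, R.; and Zisserman, A. 2003. *Multiple View Geometry in Computer Vision*. Cambridge University Press.

Hoeffding, W. 1948. A Class of Statistics with Asymptotically Normal Distribution. *Ann. Math. Statist.* 19(3).

Jiang, Y.; Xu, Q.; Ma, K.; Yang, Z.; Cao, X.; and Huang, Q. 2021. What to Select: Pursuing Consistent Motion Segmentation from Multiple Geometric Models. In *AAAI*.

Lai, T.; Wang, H.; Yan, Y.; Chin, T.; and Zhao, W. 2017. Motion Segmentation Via a Sparsity Constraint. *IEEE Trans. Intell. Transp. Syst.* 18(4).

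Lu, C.; Feng, J.; Lin, Z.; Mei, T.; and Yan, S. 2019. Subspace Clustering by Block Diagonal Representation. *IEEE TPAMI* 41(2).

Toldo, R.; and Fusiello, A. 2008. Robust Multiple Structures Estimation with J-Linkage. In *ECCV*.

Vidal, R.; and Hartley, R. 2008. Three-View Multibody Structure from Motion. *IEEE TPAMI* 30(2).

Vidal, R.; Ma, Y.; Soatto, S.; and Sastry, S. 2006. Two-View Multibody Structure from Motion. *IJCV* 68(1).

Xu, X.; Cheong, L. F.; and Li, Z. 2018. Motion Segmentation by Exploiting Complementary Geometric Models. In *CVPR*.

Xu, X.; Cheong, L. F.; and Li, Z. 2021. 3D Rigid Motion Segmentation with Mixed and Unknown Number of Models. *IEEE TPAMI* 43(1).

Yuan, C.; Medioni, G.; Kang, J.; and Cohen, I. 2007. Detecting Motion Regions in the Presence of a Strong Parallax from a Moving Camera by Multiview Geometric Constraints. *IEEE TPAMI* 29(9).
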